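# Lipschitz stable construction of fuzzy controllers from scattered data

Claude

*Autonomous unpublished manuscript*

**Abstract** — Tuning a Sugeno controller is an ill-posed least squares problem with free knots. We ask whether the accuracy of optimal knots can be attained by a method whose fitted values are a Lipschitz function of the measured outputs. For any $m$ fixed samples with $d$ inputs and any linear space of local models, we construct such a method. Its squared residual is at most $1+\varepsilon$ times that of the best grid with $n$ cuts per input, for any $0<\varepsilon\le1$. It uses $N=O(dn/\varepsilon)$ cuts per input and has Lipschitz constant $L=O(\sqrt d\log^3m)$. The order $n/\varepsilon$ is optimal even among continuous methods.

We also prove that the dependence on the sample cannot be removed. For two inputs and B-splines of any order, there are samples that force $L^2N\ge cn^2$. For fixed $n\ge128$, $d$, $\varepsilon$ and unrestricted local models, the worst-case optimal value of $L^2N$ is unbounded in $m$, but grows more slowly than every iterated logarithm. Computational efficiency is not claimed.

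## 1. INTRODUCTION

A fuzzy controller describes an input–output relation by if–then rules. Rules learned from measurements should fit the data, should be few, and should react only mildly to measurement errors. We study how far these demands are compatible for rule bases of grid type, with several inputs and arbitrary sample positions.

### 1.1. Fuzzy control with free knots

Burger, Haslinger, Bodenhofer and Engl [5] treated the tuning of a Sugeno controller as a spline fitting problem with free knots and showed that it is ill-posed. They proved that Tikhonov regularization, and smoothing under a separation constraint, are stable in the sense of convergent subsequences. This notion allows several minimizers and gives no modulus of continuity. It leaves open whether a single-valued, quantitatively stable method can keep the accuracy for which free knots were introduced.

### 1.2. Ill-posedness and stable approximation

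Best approximation from nonlinear families is generally discontinuous [13]. Livshits [16] and Tsar'kov [19] studied the existence of continuous near-best selections, including selections of piecewise linear functions in $C[0,1]$. DeVore, Howard and Micchelli [10] obtained optimal rates on smoothness classes with continuously chosen parameters. Cohen, DeVore, Petrova and Wojtaszczyk [6] constructed Lipschitz methods that attain the entropy rates of compact classes in Hilbert space, but their approximants need not belong to a prescribed family. Averaging many fits is a classical remedy for instability [3], but an average of controllers has the knots of all its members. Lipschitz algorithms for graph problems are studied in [14].

We require one controller with few knots that is nearly optimal for every data vector. We know of no earlier result of this kind for scattered data in several variables.

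### 1.3. Accuracy, stability and the number of rules

Write $\log=\log_2$, let $\log^*m$ be the number of logarithms needed to bring $m$ down to at most $1$, and put
$$E(m)=2^{C(\log^*m)^2}.$$
This function grows more slowly than any fixed iterate of the logarithm. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

For $0<\varepsilon\le1$, each method below comes within a factor $1+\varepsilon$ of the least squared residual attainable with $n$ cuts per input. For B-splines of order $k$, one cut costs $k$ knots.

| Cuts per input $N$ | Lipschitz constant $L$ | Reference |
|---|---|---|
| $Cdn/\varepsilon$ | $C\sqrt d\,\log^3m$ | Theorem 4.1(a) |
| $E(m)\,d^2n\log m/\varepsilon$ | $10$ | Theorem 4.1(b) |
| $E(m)\,dn/\varepsilon$ | $E(m)\,d^3n^2/\varepsilon^2$ | Theorem 5.2 |

Proposition 2.1 shows that the order $n/\varepsilon$ is necessary. Theorem 5.1 shows that, already for two inputs, $L$ and $N/n$ cannot both be bounded uniformly in $n$ and the sample.

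The constructions first find a probability distribution on controllers whose knot density is stable. They then round it to one controller through a fuzzy set of knots (Section 3).

Several ingredients are known. The quadratic part of our functional is Q-aggregation [8]. Rounding fractional cuts one coordinate at a time appears in [12], and integration over level sets is the Choquet–Lovász extension [17]. Section 5.2 uses residual sampling [9] and the exponential mechanism [18]. Lemma 3.2 is modeled on deterministic coin tossing [7] and on recursions from private learning [2, 4]. The lower bound uses shift graphs [11], in the spirit of [15] and [1].

## 2. TUNING OF SUGENO CONTROLLERS ON SCATTERED DATA

### 2.1. Basic definitions

Fix samples $x_1,\dots,x_m\in\mathbb R^d$, $m\ge2$, with repetitions allowed. Fix also a linear space $V\subset\mathbb R^m$ of local models. All norms are Euclidean, and a subscript $X$ restricts a norm or inner product to the index set $X$.

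**Definition 2.1.** A *cut* of input $i$ is a gap between two consecutive distinct values of the $i$-th coordinate. These cuts form an ordered set $\mathcal T_i$, and $\mathcal T$ is the disjoint union of the $\mathcal T_i$. A set $K\subset\mathcal T$ divides the samples into grid cells. Let $S_K$ be the space of vectors that agree on each cell with some element of $V$, and let $P_K$ be the orthogonal projector onto $S_K$. Put
$$\Sigma_n=\bigcup\{S_K:\ |K\cap\mathcal T_i|\le n\text{ for all }i\},\qquad \sigma(y)=\operatorname{dist}(y,\Sigma_n).$$

The controllers of [5] correspond to the space $V=\Pi_k$ of sampled polynomials of degree less than $k$ in each variable. Indeed, consider B-spline membership functions of order $k$ with at most $n$ interior knots per input. The controller output is a tensor product spline, so its sample values lie in $\Sigma_n$. Trapezoidal membership functions give splines of order two.

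Conversely, place $k$ distinct knots in each gap of $K$. Their truncated powers vanish to the left of the gap and span all polynomials of degree less than $k$ to its right. Hence every vector in $S_K$ is the sampled output of a B-spline controller with these simple knots.

For a cut $t$ of input $i$, let $X_t$ consist of the samples whose $i$-th coordinate is one of the two values adjacent to $t$. Then
$$\sum_{t\in\mathcal T_i}\|u\|_{X_t}^2\le2\|u\|^2.\tag{2.1}$$
A *run* of $K$ is a maximal interval in some $\mathcal T_i$ that avoids $K$. Its *slab* is the union of the $X_t$ over the run, that is, the set of samples between the two neighboring cuts of $K$.

### 2.2. The need for additional rules

**Definition 2.2.** Let $N\ge n\ge1$ and $\varepsilon>0$. An *$(n,\varepsilon)$-optimal method with $N$ cuts* is a map $A:\mathbb R^m\to\Sigma_N$ such that
$$\|y-Ay\|^2\le(1+\varepsilon)\,\sigma(y)^2\qquad\text{for all }y\in\mathbb R^m.\tag{2.2}$$

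Such a method reproduces all data in $\Sigma_n$ exactly.

**Proposition 2.1 [Cost of continuity].** *Let $d=1$ and $V=\Pi_k$, with $m=k(N+1)+1$ distinct samples. If a continuous $(n,\varepsilon)$-optimal method with $N$ cuts exists, then $k(N+1)+1\ge(n-1)(1+1/\varepsilon)$.*

*Proof.* Keeping $n-1$ cyclically consecutive entries of $y$ and setting the others to zero gives an element of $\Sigma_n$. Averaging over the $m$ choices yields $\sigma(y)^2\le(1-(n-1)/m)\|y\|^2$.

If the assertion fails, it follows that $\|y-Ay\|\le\rho\|y\|$ for some $\rho<1$. For any $z$, the map $y\mapsto z+y-Ay$ then sends a large ball into itself. By Brouwer's theorem $A$ is onto. But $\Sigma_N$ is a finite union of proper subspaces. ∎

From now on $0<\varepsilon\le1$.

## 3. FUZZY SETS OF KNOTS

### 3.1. Stable selection of cuts

For a nonnegative vector $\zeta$ indexed by cuts, $\zeta(I)$ denotes the mass of a set $I$, and $|\zeta|$ the total mass. Square roots are taken componentwise. The *core* of a fuzzy set is the set on which it equals one.

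**Definition 3.1.** A *$(\kappa,\Lambda)$-selector* on an ordered set of cuts assigns to each $\zeta\ge0$ a fuzzy set $H(\zeta)$ of cuts such that:

- (H1) every interval of mass at least one meets the core of $H(\zeta)$;
- (H2) the support of $H(\zeta)$ has at most $\kappa|\zeta|$ elements;
- (H3) $\|H(\zeta)-H(\zeta')\|\le\Lambda\|\sqrt\zeta-\sqrt{\zeta'}\|$.

**Lemma 3.1.** *On fewer than $m$ cuts there is a $(C,\,C\log^{5/2}m)$-selector.*

*Proof.* Let $J=\lceil\log m\rceil$. After adding cuts of mass zero, number the cuts $1,\dots,2^J-1$. Let $h=h(t)$ be the largest power of two dividing $t$. The cuts form a binary tree in which $t$ has the children $t\pm h/2$ and the subtree $B_t=(t-h,t+h)$. Define
$$g_t=\min\{3,\ \zeta((t-h,t]),\ \zeta([t,t+h))\},\qquad\psi_t=\psi_t^-+g_t+1/J,$$
where $\psi^-_t$ is the larger $\psi$-value of the children, or zero for a leaf. Induction on the height gives
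$$\min\{3,\zeta(B_t)\}\le\psi_t\le\zeta(B_t)+1.\tag{3.1}$$
Put
$$u_t=\bigl(1-J\operatorname{dist}([\psi_t^-,\psi_t],\{3,4,\dots\})\bigr)_+,\qquad \tilde H_z=\max\{u_t:\ z\in\{t-h,\,t,\,t+h\}\}.$$
We show that $H(\zeta)=\tilde H(23\zeta)$ is a selector. Call $t$ *marked* if $u_t=1$.

*(H1).* Let $I=[a,b]$ avoid the core of $\tilde H(\zeta)$. We must show $\zeta(I)<23$. An unmarked $t$ has $g_t<3$, hence $\zeta_t<3$. If $B_t\subset I$, then $\psi_t<3$, because the intervals $[\psi^-,\psi]$ along a path of maximizing children cover $[0,\psi_t]$. In that case $\zeta(B_t)<3$.

Let $z$ maximize $h$ on $I$, and suppose $b>z$. Every node $t$ on the path from the right child of $z$ to $b$ has $t-h\in I$, so it is unmarked. If no node of this path has $\psi\ge2$, then $\zeta((z,b])<2$. Otherwise let $v$ be the lowest such node.

A path node $t$ above $v$ has $\psi^-_t\ge2$, and therefore $g_t<1$. By (3.1), its child off the path is the lighter one and has $\psi<2$. Thus $g_t$ is the combined mass of $t$ and this child's subtree, and the intervals $[\psi_t^-,\psi_t]$ of these path nodes fit end to end. Their total length is at most one, so $\zeta((z,b]\setminus B_v)\le1$.

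Each of the two subtrees below $v$ either lies in $I$, or misses $(z,b]$, or has its root on the path and hence mass less than $2$. It follows that $\zeta((z,b])\le10$. By symmetry, $\zeta(I)<23$.

*(H2).* If $u_t>0$, then $\psi_t\ge2$. By (3.1), the tree $\{\psi\ge2\}$ has at most $|\zeta|$ leaves and at most $|\zeta|$ branching nodes. Its other nodes form at most $2|\zeta|$ paths. For such a node, $g_t$ is at most the combined mass of $t$ and the subtree of its child outside $\{\psi\ge2\}$. These $g_t$ therefore sum to at most $|\zeta|$.

Along each path, the intervals $[\psi_t^-,\psi_t]$ fit end to end, have length at least $1/J$, and have total length at most $1+\sum g_t$. Each integer makes $u_t$ positive for at most three of them. Hence at most $C|\zeta|$ of the $u_t$ are positive.

*(H3).* Put $\delta_t=\|\sqrt\zeta-\sqrt{\zeta'}\|_{B_t}$. Since $\sqrt{g_t}$ changes by at most $\delta_t$, the number $g_t$ changes by at most $4\delta_t$. So $\psi_t$ and $\psi_t^-$ change by at most $4J\delta_t$, and $u_t$ by at most $4J^2\delta_t$. Finally, $\sum\delta_t^2\le J\|\sqrt\zeta-\sqrt{\zeta'}\|^2$, and each $u_t$ enters at most three values of $\tilde H$. ∎

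A second selector has a much smaller $\Lambda$. We say that a set $Y$ *interlaces* a tuple $z_1\le\dots\le z_M$ if it meets every interval $[z_i,z_{i+1}]$.

**Lemma 3.2.** *For $D\ge2$ there are $r\le C\log^*D$, $2\le M\le2^{r+2}$, and a map $\Gamma$ assigning to each nondecreasing $M$-tuple $z$ in $\{1,\dots,D\}$ an integer in $[z_1,z_M]$, with the following property. For every set $Y$ of integers, $\Gamma$ takes at most $(3|Y|)^r$ values on the tuples interlaced by $Y$.*

*Proof.* For $D=2$, take $r=1$, $M=2$ and $\Gamma(z)=z_1$. For $D>2$, let $r',M',\Gamma'$ belong to $D'=1+\lfloor\log D\rfloor<D$. Put $r=r'+1$ and $M=2M'+3$. The bounds on $r$ and $M$ follow from these recursions.

Let $\nu(t)=1+\log h(t)\le D'$. This function has a unique maximizer on every integer interval. Let $v_i$ be its maximum on $I_i=[z_i,z_{i+1}]$. When $Y$ interlaces $z$, choose $y_i\in Y\cap I_i$.

Suppose $v_i\ge\max(v_{i-1},v_{i+1})$ for some $i$. For the first such $i$, let $\Gamma(z)$ maximize $\nu$ on $I_i$. It also maximizes $\nu$ on $[y_{i-1},y_{i+1}]$, so this case produces at most $|Y|^2$ values.

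Otherwise $(v_i)$ consists of a strictly decreasing part followed by a strictly increasing part. One part has at least $q=M'+1$ terms. By symmetry, suppose $v_1>\dots>v_q$. Put $j=\Gamma'(v_{q-1},\dots,v_1)$, and let $\Gamma(z)$ be the largest $t\le z_q$ with $\nu(t)\ge j$. Since $j\le v_1$, we have $\Gamma(z)\ge z_1$. Since $j>v_q$, it is also the largest $t\le y_q$ with $\nu(t)\ge j$.

For $i\le q-2$, the maximum of $\nu$ on $[y_i,y_q]$ lies in $[v_{i+1},v_i]$. Hence the set
$$\Bigl\{\max_{[y,y_q]}\nu:\ y\in Y,\ 1\le y\le y_q\Bigr\}$$
interlaces $(v_{q-1},\dots,v_1)$. Given $Y$ and $y_q$, there are thus at most $(3|Y|)^{r'}$ possibilities for $j$. Altogether there are at most $|Y|^2+2|Y|(3|Y|)^{r'}\le(3|Y|)^r$ values. ∎

**Lemma 3.3.** *On fewer than $m$ cuts there is an $(E(m),E(m))$-selector.*

*Proof.* Apply Lemma 3.2 with $D=m$, adding cuts of mass zero. Put
$$u_z=\Bigl(\min\Bigl\{1,\ 2-\sqrt{\zeta((z_1,z_M))},\ \min_i\sqrt{4M\zeta([z_i,z_{i+1}])}-1\Bigr\}\Bigr)_+,\qquad H_t=\max_{\Gamma(z)=t}u_z,$$
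where an empty maximum is zero. If $\zeta(I)\ge1$, let $z_i$ be the first cut at which the cumulative mass within $I$ reaches $i/M$. Then $u_z=1$, which proves (H1).

Let $Y$ be the set of cuts at which the overall cumulative mass first reaches a positive multiple of $1/(4M)$. Then $|Y|\le4M|\zeta|$. If $u_z>0$, then $Y$ interlaces $z$, and $[z_1,z_M]$ contains at most $18M$ points of $Y$. Consequently, all such tuples whose range $[z_1,z_M]$ contains a given cut are interlaced by one set of at most $36M$ points. They produce at most $B=(108M)^r$ values of $\Gamma$. Letting the given cut range over $Y$ proves (H2) with $\kappa=4MB$.

If $H_t(\zeta)>H_t(\zeta')$, choose $z$ attaining $H_t(\zeta)$. The difference is at most $2\sqrt M\|\sqrt\zeta-\sqrt{\zeta'}\|_{[z_1,z_M]}$, and each cut lies in at most $B$ of the chosen ranges. Interchanging $\zeta$ and $\zeta'$ gives (H3) with $\Lambda^2=8MB$. ∎

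### 3.2. From a mixture to one controller

For a fuzzy set $w\in[0,1]^{\mathcal T}$, define
$$P_w=\int_0^1P_{\{w\ge\theta\}}\,d\theta .$$
This is a linear contraction with range in $S_{\operatorname{supp}w}$.

**Lemma 3.4.** *Suppose that $\|(P_{K\cup\{t\}}-P_K)u\|\le\gamma$ for all $t$ and all $K$ containing the core of $w$. Then $\|P_vu-P_wu\|\le\gamma\|v-w\|$ for every fuzzy set $v\ge w$.*

*Proof.* Divide the segment from $w$ to $v$ into finitely many pieces, on each of which one enumeration $t_1,t_2,\dots$ lists the degrees in nonincreasing order, with the core of $w$ first. Put $K_j=\{t_1,\dots,t_j\}$. For $\tilde w$ in that piece,
$$P_{\tilde w}u=P_\emptyset u+\sum_j\tilde w_{t_j}(P_{K_j}-P_{K_{j-1}})u .$$
The increments are mutually orthogonal. Those outside the core have norm at most $\gamma$, and the others have constant coefficients. Summing over the pieces proves the claim. ∎

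A *mixture* is a random pair $(T,s)$ with finitely many values, where $T\subset\mathcal T$ and $s\in S_T$. We write $\bar s=\mathbb Es$. For a map $f$, let
$$\operatorname{lip}f(y)=\limsup_{y'\to y}\frac{\|f(y')-f(y)\|}{\|y'-y\|},$$
with $y'$ in the domain of $f$. A map on $\mathbb R^m$ with $\operatorname{lip}f\le L$ everywhere is $L$-Lipschitz.

**Definition 3.2.** A *$(Z,L_1,L_2)$-family* assigns to each $\mu>0$ and each $y$ with $\sigma(y)\le2\mu$ a mixture and a vector $\zeta\in\mathbb R^{\mathcal T}$. With $\lambda=\mu/\sqrt n$, these must satisfy:

- (M1) $\|y-\bar s\|^2+\frac12\mathbb E\|s-\bar s\|^2\le\sigma(y)^2+\varepsilon\mu^2/16$;
- (M2) $\zeta_t\ge\Pr(t\in T)+\lambda^{-2}\,\mathbb E\|y-s\|_{X_t}^2$ for all $t$, and $\zeta(\mathcal T_i)\le Zn$ for all $i$;
- (M3) for fixed $\mu$, $\operatorname{lip}\bar s\le L_1$ and $\operatorname{lip}\sqrt\zeta\le L_2/\lambda$.

**Proposition 3.1 [Rounding].** *Suppose there are a $(Z,L_1,L_2)$-family and a $(\kappa,\Lambda)$-selector for each input. For every $0<p\le\varepsilon/16$ there is an $(n,\varepsilon)$-optimal method using at most $2\kappa Zdn/p$ cuts per input, with*
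$$L\le6+L_1+4\sqrt p\,\Lambda L_2 .$$

*Proof.* Fix $\mu$ and put $\eta=p/d$. Let $w=w_\mu(y)$ be $H(\zeta/\eta)$ on each input, and set $A_\mu y=P_w\bar s$. This uses at most $\kappa Zdn/p$ cuts per input.

Let $K$ contain the core of $w$. By (H1), each run of $K$ has $\zeta$-mass less than $\eta$. So a given cell $Q$ of $K$ is split by $T$ with probability at most $p$. The seminorm $e_Q(u)=\min_{v\in V}\|u-v\|_Q$ vanishes at $s$ unless $Q$ is split. By the triangle and Cauchy–Schwarz inequalities,
$$e_Q(\bar s)\le\mathbb E\,e_Q(s)\le p\,e_Q(\bar s)+\bigl(p\,\mathbb E\|s-\bar s\|_Q^2\bigr)^{1/2}.$$
Therefore
$$e_Q(\bar s)^2\le4p\,\mathbb E\|s-\bar s\|_Q^2\le4p\,\mathbb E\|y-s\|_Q^2 .\tag{3.2}$$

Summing (3.2) over all cells and integrating over the level sets gives $\|\bar s-P_w\bar s\|^2\le4p\,\mathbb E\|s-\bar s\|^2$. Cauchy–Schwarz and (M1) then yield
$$\|y-A_\mu y\|^2\le(1+8p)\bigl(\sigma(y)^2+\varepsilon\mu^2/16\bigr).\tag{3.3}$$

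Adding a cut to $K$ changes only the cells in one slab. Summing (3.2) over that slab and using (M2), we see that Lemma 3.4 applies to $u=\bar s$ with $\gamma=2\lambda\sqrt{p\eta}$. Let primes refer to other data $y'$, and put $v=\max(w,w')$. Passing through $P_v\bar s$ and $P_v\bar s'$ gives
$$\|P_w\bar s-P_{w'}\bar s'\|\le\|\bar s-\bar s'\|+2\gamma\|w-w'\| .$$
By (H3) and (M3), $\operatorname{lip}w\le\Lambda L_2/(\lambda\sqrt\eta)$. Hence $\operatorname{lip}A_\mu\le L_1+4\sqrt p\,\Lambda L_2$.

It remains to choose $\mu$. Put $Ay=y$ if $\sigma(y)=0$. Otherwise write $\sigma(y)=(1+\theta)\mu$ with $\mu\in2^{\mathbb Z}$ and $0\le\theta\le1$, and put
$$Ay=(1-\theta)A_\mu y+\theta A_{2\mu}y .$$
The definitions agree at the endpoints, and the number of cuts at most doubles. By (3.3), both $A_\mu y$ and $A_{2\mu}y$ satisfy (2.2), and so does $Ay$. Since $\sigma$ is $1$-Lipschitz, the variation of $\theta$ adds at most $\|A_\mu y-A_{2\mu}y\|/\mu\le4\sqrt2<6$ to $\operatorname{lip}A$. Where $\sigma=0$, (2.2) gives $\operatorname{lip}A\le1+\sqrt2$. ∎

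## 4. ENTROPY REGULARIZATION

If $n\ge m$, then $\Sigma_n$ is a linear space and orthogonal projection solves our problem. We therefore assume $n<m$. Fix $\mu$, let $\sigma(y)\le2\mu$, and put
$$\ell=\ln(20m^2),\qquad\beta=\frac{\varepsilon}{80d\ell},\qquad\varphi(z)=z\ln(mz)-z+\frac1m .$$
The function $\varphi$ is nonnegative, increasing and convex on $[1/m,\infty)$. Among mixtures in which $T$ has at most $n$ cuts per input, we minimize
$$F=\|y-\bar s\|^2+\mathbb E\|y-s\|^2+\beta\lambda^2\sum_t\varphi(\zeta_t),\tag{4.1}$$
where
$$\zeta_t=\frac1m+\Pr(t\in T)+\lambda^{-2}\,\mathbb E\|y-s\|_{X_t}^2 .$$
This functional is convex in the law of $(T,s)$.

**Proposition 4.1 [Existence of a minimizer].** *A minimizer of (4.1) exists. Every minimizer satisfies (M1), and (M2) with $Z=20$.*

*Proof.* Replacing $s$ by its conditional mean $s_T$ given $T$ does not increase $F$. Let $\pi_T$ be the probability of $T$, and put $v_T=\sqrt{\pi_T}\,s_T$. Then
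$$\bar s=\sum_T\sqrt{\pi_T}\,v_T,\qquad\mathbb E\|y-s\|_X^2=\sum_T\|\sqrt{\pi_T}\,y-v_T\|_X^2 .$$
These formulas make $F$ continuous and coercive in $(\pi,v)$. At a minimum, $v_T=0$ whenever $\pi_T=0$, so the minimum is attained by a mixture.

For the point mass at a best fit, (2.1) gives $\zeta(\mathcal T_i)\le1+n+8n\le10n$. Hence
$$\min F\le2\sigma(y)^2+10\beta d\ell\mu^2=2\sigma(y)^2+\varepsilon\mu^2/8\le9\mu^2 .$$
Since $F\ge2\|y-\bar s\|^2+\mathbb E\|s-\bar s\|^2$, this proves (M1). Also $\mathbb E\|y-s\|^2\le9\mu^2$, so $\zeta(\mathcal T_i)\le1+n+18n\le20n$. ∎

**Proposition 4.2 [Stability].** *The vectors $\bar s$ and $\zeta$ do not depend on the choice of minimizer. They satisfy (M3) with $L_1=3$ and $L_2=2/\sqrt\beta$.*

*Proof.* Take minimizers for $y$ and for $y'=y+h$. Put
$$\delta=\bar s'-\bar s,\qquad r=y-\bar s,\qquad a_t=\beta\ln(m\zeta_t)\in[0,\beta\ell],$$
and define $r'$ and $a'_t$ likewise. We use the identity $\|y'-s\|_X^2-\|y-s\|_X^2=\langle h,y+y'-2s\rangle_X$. The derivative of $F$ at the first law in the direction of the second is nonnegative:
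$$-2\langle r,\delta\rangle+(\mathbb E'-\mathbb E)\|y-s\|^2+\sum_ta_t\bigl[\lambda^2(\zeta'_t-\zeta_t)-\langle h,r+r'-\delta\rangle_{X_t}\bigr]\ge0 .$$
Add the same inequality with the roles reversed. With $\mathcal D=\sum_t(\zeta_t'-\zeta_t)(\ln\zeta'_t-\ln\zeta_t)$, we obtain
$$2\|\delta\|^2+\beta\lambda^2\mathcal D\le4\langle h,\delta\rangle+\sum_t(a_t+a'_t)\langle h,\delta\rangle_{X_t}+\sum_t(a'_t-a_t)\langle h,r+r'\rangle_{X_t}.\tag{4.2}$$
Note that $\mathcal D\ge4\|\sqrt{\zeta'}-\sqrt\zeta\|^2$. Taking $h=0$ proves uniqueness. Since $\|r\|,\|r'\|\le3\mu$, (4.2) also shows that $\zeta'\to\zeta$ as $h\to0$. We may thus assume $1/4\le\zeta'_t/\zeta_t\le4$, and then
$$|\ln\zeta'_t-\ln\zeta_t|\,\bigl(\sqrt{\zeta_t}+\sqrt{\zeta'_t}\bigr)\le3\bigl[(\zeta_t'-\zeta_t)(\ln\zeta'_t-\ln\zeta_t)\bigr]^{1/2}.$$

By Jensen's inequality, $\|r\|_{X_t}\le\lambda\sqrt{\zeta_t}$, and likewise for $r'$. Put $W=\lambda\sqrt{\beta\mathcal D}$. By (2.1), the last sum in (4.2) is at most $3\sqrt{2d\beta}\,W\|h\|\le W\|h\|/2$. The first sum is at most $4d\beta\ell\|h\|\|\delta\|\le\|h\|\|\delta\|/20$. Thus
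$$2\|\delta\|^2+W^2\le\bigl(4.05\,\|\delta\|+W/2\bigr)\|h\| .$$
Cauchy–Schwarz gives $2\|\delta\|^2+W^2\le9\|h\|^2$, which implies both bounds. ∎

**Theorem 4.1 [Stable near-optimal construction].** *For arbitrary samples, any $V$, $n\ge1$ and $0<\varepsilon\le1$, the following hold.*

*(a) For every $N\ge Cdn/\varepsilon$ there is an $(n,\varepsilon)$-optimal method with $N$ cuts such that*
$$\|Ay-Ay'\|\le\Bigl(9+Cd\sqrt{\frac n{\varepsilon N}}\,\log^3m\Bigr)\|y-y'\|\qquad\text{for all }y,y'\in\mathbb R^m .$$

*(b) There is a $10$-Lipschitz $(n,\varepsilon)$-optimal method with $N\le E(m)\,d^2n\log m/\varepsilon$ cuts.*

*Proof.* Apply Proposition 3.1 to the family just constructed, for which $L_2^2\le Cd\log m/\varepsilon$. For (a), use Lemma 3.1 and $p=40\kappa dn/N$. For (b), use Lemma 3.3 and $p=(4\Lambda L_2)^{-2}$. ∎

**Remark 4.1.** The knots are stable too, as a fuzzy set. In case (a), with $n<m$ and $\sigma(y)>0$, put $w=(1-\theta)w_\mu+\theta w_{2\mu}$. Its support contains all cuts used by $Ay$. The bound for $\operatorname{lip}w_\mu$ in Proposition 3.1, together with $\|w_\mu-w_{2\mu}\|\le\sqrt{dN}$, gives
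$$\operatorname{lip}w(y)\le C\sqrt{dN/\varepsilon}\;\log^3m\,/\,\sigma(y).$$

## 5. DEPENDENCE ON THE NUMBER OF SAMPLES

### 5.1. Uniform stability is impossible

We build a sample on which every method must nearly commute with a shift for some pair of data vectors. The shift changes these data very little, but it changes any good approximation with few knots much more.

**Lemma 5.1.** *Let $g$ be a polynomial of degree less than $k$, and let $\xi_1,\dots,\xi_r>0$ satisfy $\xi_{i+1}\ge3\xi_i$. The differences $\Delta_i=g(\xi_{i+1})-g(\xi_i)$ satisfy $\sum|\Delta_i|\le C_k\max|\Delta_i|$.*

*Proof.* We may assume $r>k\ge2$. Put $B=\sum|\Delta_i|$, and interpolate $g-g(\xi_1)$ at $\xi_1$ and the last $k-1$ points. For $i\le r-k+1$, the Lagrange polynomial of one of these last nodes $\xi_j$ has modulus at most $(3/2)^k\xi_i/\xi_j$ at $\xi_i$. Thus $|g(\xi_i)-g(\xi_1)|\le C_k3^{i-r}B$. So all but the last $C'_k$ differences contribute at most $B/2$. ∎

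**Theorem 5.1 [Lower bound].** *Let $n\ge128$, $M\ge1$ and $k\ge1$ be integers. In each of the following cases there is a sample with $\log^*m\le C(M+\log^*n)$ on which every $L$-Lipschitz $(n,1)$-optimal method with $N$ cuts satisfies*
$$L^2N\ge c_k\,nM .$$

*(a) $d=2$, $V=\Pi_k$, and $M\le n/4$.*

*(b) $d=1$, with a suitable space $V$, no restriction on $M$, and an absolute constant in place of $c_k$.*

*In particular, for two inputs and $V=\Pi_k$, some samples force $L^2N\ge c_kn^2$.*

*Proof.* *The sample.* Let $q=\lfloor n/128\rfloor$, and let $D$ be chosen below. A *row* is a subset $\gamma$ of $\{1,\dots,D\}$ with $4M+1$ elements. The samples are the triples $(\gamma,b,j)$ with $1\le b\le q$ and $j\in\gamma$. Their first coordinate is $3^{bD+j}$. In case (a), the second coordinate is the number of $\gamma$ in a list of all rows. In case (b), $V$ consists of the vectors that are constant on each row, and we take $k=1$ below.

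*The data.* Let $\phi(i)=(1-|i|/M)_+$ on $\mathbb Z$. Then
$$\Phi:=\|\phi\|^2\in[2M/3,\,M],\qquad\|\phi-\phi(\cdot-1)\|^2=2/M .$$
For an increasing tuple $a=(a_{-3M},\dots,a_{3M})$ in $\{1,\dots,D\}$ and $|l|\le M$, let $\gamma_l=\{a_{l-2M},\dots,a_{l+2M}\}$. Define
$$y^a(\gamma_l,b,a_i)=\phi(l)\phi(i)\qquad(|l|,|i|\le M),$$
and $y^a=0$ elsewhere. Then $\|y^a\|=\sqrt q\,\Phi$.

Rounding the factor $\phi(i)$ down to a multiple of $1/64$ gives an element of $\Sigma_n$. Indeed, it needs at most $128q$ cuts of the first input and, in case (a), at most $4M$ cuts to isolate the nonzero rows. Hence $\sigma(y^a)^2\le2qM\Phi/64^2$. For $|i|\le M$ put
$$g^a(b,i)=\Phi^{-1}\sum_l\phi(l)\,(Ay^a)(\gamma_l,b,a_i).$$
By Cauchy–Schwarz and (2.2),
$$\sum_{b,i}|g^a(b,i)-\phi(i)|^2\le qM/1024 .\tag{5.1}$$

*Few cuts force large differences.* For at least half of the values of $b$, the sum over $i$ in (5.1) is at most $M/512$. Within $|i|\le M$, each of the sets $\{\phi\ge3/4\}$ and $\{\phi\le1/4\}$ has at least $M/4$ elements. For these $b$, each set therefore contains an index with error at most $1/8$. So the differences $\Delta g^a(b,i)=g^a(b,i+1)-g^a(b,i)$ satisfy $\sum|\Delta g^a|\ge q/8$.

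As a function of the first coordinate, $g^a$ is piecewise polynomial of degree less than $k$ with at most $N$ cuts. Its differences form at most $N+q$ groups within polynomial pieces and at most $N$ single differences across cuts. Lemma 5.1 and Cauchy–Schwarz give
$$q/8\le C_k\sqrt N\,\|\Delta g^a\| .\tag{5.2}$$

*Finding a shift.* Color $a$ by the array $g^a$, rounded down to multiples of $1/M$. By (5.1) there are at most $\chi=2^{C(nM)^2}$ colors. Suppose that no increasing tuple $(a_{-3M},\dots,a_{3M+1})$ gives the same color to $a$ and to its shift $a'$, where $a'_i=a_{i+1}$.

Color each tuple that is one entry shorter by the set of colors of its extensions to the right. Shifted tuples again receive different colors, and there are at most $2^\chi$ colors. After $6M$ such steps, all $D$ singletons have different colors.

Now choose $D$ to be the least integer exceeding the $6M$-fold iterated exponential of $\chi$. Then some pair $a,a'$ has the same color, so $\|g^a-g^{a'}\|\le\sqrt{3q/M}$. This $D$ does not depend on $A$, and $m\le qD2^D$ gives the asserted bound on $\log^*m$.

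*Stability forces small differences.* For this pair, $y^{a'}(\gamma_l,b,a_i)=\phi(l-1)\phi(i-1)$, and $y^{a'}$ vanishes elsewhere. Hence $\|y^a-y^{a'}\|\le3\sqrt q$. For $-M\le i<M$,
$$g^{a'}(b,i)=\Phi^{-1}\sum_l\phi(l-1)\,(Ay^{a'})(\gamma_l,b,a_{i+1}).$$
The array $g^a(b,i+1)-g^{a'}(b,i)$ therefore has norm at most
$$\Phi^{-1/2}\|Ay^a-Ay^{a'}\|+\Phi^{-1}\sqrt{2/M}\,\|Ay^a\|\le CL\sqrt{q/M}.$$
Here we used $\|Ay^a\|\le3\|y^a\|$, and also $L\ge1$, which holds because $A$ fixes $\Sigma_n$. It follows that $\|\Delta g^a\|\le CL\sqrt{q/M}$. With (5.2), this gives $L^2N\ge c_kqM$. ∎

### 5.2. An upper bound in terms of $\log^*m$

The slow growth in Theorem 5.1 reflects the true behavior for fixed $n$. To show this we replace (4.1) by a sampling procedure.

**Proposition 5.1 [Iterated sampling].** *There is a $(Z,L_1,L_2)$-family with $Z\le C\log^*m$ and $L_1,L_2\le Cd^3n^2\varepsilon^{-2}\log^*m$.*

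*Proof.* Let $G=C_1(dn/\varepsilon)^2$ with $C_1$ large, let $\tau=4\mu/G$, and write $r_K=y-P_Ky$. Start with $K=\emptyset$ and repeat the following two steps $R$ times.

1. Make each cut $t$ a *candidate* independently with probability $1-\exp(-\|r_K\|^2_{X_t}/\tau^2)$. In the first round, all cuts are candidates.
2. Draw a set $U$ of candidates, with at most $2n$ cuts per input, with probability proportional to $\exp(-\|r_{K\cup U}\|/\tau)$. Replace $K$ by $K\cup U$.

*Accuracy.* Let $T^*$ be the cuts of a best fit in $\Sigma_n$. Let $U^*$ contain each $t\in T^*$ that is a candidate, and otherwise the nearest candidates on either side of $t$, where they exist. The cells of $K\cup U^*$ that are not split by $T^*$ contribute at most $\sigma(y)^2$ to the squared residual.

Every other cell lies in the slab of a run of noncandidates containing some $t\in T^*$, and its residual is at most the norm of $r_K$ on that cell. On each side of $t$, the sum of $\|r_K\|_{X_u}^2/\tau^2$ along this run exceeds $x$ with probability at most $e^{-x}$. Therefore
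$$\mathbb E\|r_{K\cup U^*}\|^2\le\sigma(y)^2+2dn\tau^2 .$$

If there are $\nu$ candidates, step 2 has at most $(\nu+1)^{2dn}$ choices. Its residual norm exceeds $\|r_{K\cup U^*}\|+\tau(2dn\ln(\nu+1)+x)$ with probability at most $e^{-x}$.

Let $\rho_j^2=\mathbb E\|r_K\|^2$ after round $j$, and put $b_0=e+dm$ and $b_j=e+2d\rho_j^2/\tau^2$. By (2.1), $e+\mathbb E\nu\le b_{j-1}$ in round $j$. Minkowski's inequality and the concavity of $\ln^2(e+x)$ give
$$\rho_j\le\sigma(y)+5dn\tau\ln b_{j-1},\qquad\text{and hence}\qquad b_j\le G^3\ln^2b_{j-1}.$$
For large $C_1$ this implies $b_j/G^4\le\max\{1,\ln(b_{j-1}/G^4)\}^2$. Since $b_0/G^4\le m$, there is $R\le C\log^*m$, independent of $y$, with $b_{R-1}\le G^4$. Then $\rho_R\le\sigma(y)+\varepsilon\mu/80$, so
$$\rho_R^2\le\sigma(y)^2+\varepsilon\mu^2/16 .\tag{5.3}$$

*Stability of the law.* Change $y$ by $h$, where $\|h\|\le\tau$, and fix the history. The candidate set is the support of independent Poisson variables with means $\|r_K\|^2_{X_t}/\tau^2$. For Poisson laws with means $a$ and $a'$, the squared Hellinger distance $\|\sqrt\pi-\sqrt{\pi'}\|^2$ is at most $(\sqrt a-\sqrt{a'})^2$. So step 1 contributes at most $2d\|h\|^2/\tau^2$.

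In step 2, the probabilities change by factors of at most $e^{2\|h\|/\tau}$, which contributes at most $4\|h\|^2/\tau^2$. Such uniform bounds add under sequential composition. Hence the law $\pi$ of the final set $K$ satisfies $\operatorname{lip}\sqrt\pi\le C\sqrt{dR}\,G/\mu$.

*The mixture.* Put $\chi_K=\min\{1,(2-\|r_K\|/(3\mu))_+\}$. By (5.3) and Markov's inequality, $\sum\chi_K^2\pi_K\ge1/2$. Let $\alpha$ be the unit vector proportional to $(\chi_K\sqrt{\pi_K})_K$. Then $\operatorname{lip}\alpha\le C\sqrt{dR}\,G/\mu$.

Take $(T,s)=(K,P_Ky)$ with probability $\alpha_K^2$, and define $\zeta$ by equality in (M2). Reweighting by a nonincreasing function of $\|r_K\|$ does not increase its mean square, so (5.3) gives (M1). Also (M2) holds with $Z=2R+10$.

Since $\|r_K\|\le6\mu$ where $\alpha_K\ne0$, the vector $v=(\alpha_Kr_K)_K$ satisfies $\operatorname{lip}v\le1+6\mu\operatorname{lip}\alpha$. Finally, $y-\bar s=\sum\alpha_Kv_K$, and the reverse triangle inequality together with (2.1) gives
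$$\|\sqrt\zeta-\sqrt{\zeta'}\|^2\le2dnR\,\|\alpha-\alpha'\|^2+2d\lambda^{-2}\|v-v'\|^2 .$$
So (M3) holds with $L_1,L_2\le CdRG$. ∎

**Theorem 5.2 [Dependence on the sample size].** *For arbitrary samples, any $V$, $n\ge1$ and $0<\varepsilon\le1$, there is an $(n,\varepsilon)$-optimal method with*
$$N\le E(m)\,dn/\varepsilon,\qquad L\le E(m)\,d^3n^2/\varepsilon^2 .$$
*For fixed $n\ge128$, $d$ and $\varepsilon$, let $\mathcal C(m)$ be the infimum of $L^2N$ over such methods, in the worst case over all $V$ and all samples of size at most $m$. Then, for large $m$,*
$$c\log^*m\le\mathcal C(m)\le2^{C(\log^*m)^2}.$$

*Proof.* The upper bounds follow from Propositions 3.1 and 5.1 and Lemma 3.3, with $p=\varepsilon/16$. The lower bound is Theorem 5.1(b) with $M$ a small multiple of $\log^*m$, the other $d-1$ inputs being constant. ∎

## 6. EXTENSIONS AND OPEN PROBLEMS

Because $V$ is arbitrary, the upper bounds cover weighted least squares, by rescaling $y$ and $V$. They also cover several outputs sharing one grid, by repeating the samples.

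Our stability estimates concern the fitted values and the membership degrees of the cuts, for fixed sample positions. They do not control the output between the samples or the separation of the knots. Errors in the positions, which [5] allows, are not treated. The convex problem (4.1) has exponentially many variables, and an efficient algorithm with the same guarantees remains to be found.

Two quantitative questions are left open. The first is whether the factor $\log m$ in Theorem 4.1(b) can be removed; by Theorem 5.1(b), a factor of order $\log^*m$ must remain. The second is whether, for $V=\Pi_k$ with $k$ and $d$ fixed, a bounded Lipschitz constant is attainable with a number of cuts independent of the sample. By Theorem 5.1(a), that number would be at least quadratic in $n$ as soon as there are two inputs.
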